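# Minimax Optimality of Loss-Calibrated Variational Bayes with Incomplete Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Loss-calibrated variational Bayes (LCVB) is meant to produce better decisions than "naive" variational Bayes (NVB), yet the known guarantees hold equally for both. This paper separates them. When data are incomplete, mean-field LCVB with a suitable prior is a minimax procedure: its criterion tracks the worst-case loss over all parameters that the data cannot distinguish. For a coarsened sample of size $n$ on $K$ categories, its excess worst-case loss is at most $8\sqrt{K/n}$ for every normalized Lipschitz loss, and this rate is optimal. In contrast, whenever the model is not identified, NVB and exact Bayes with any prior incur a non-vanishing excess on some loss. We also prove a comparison with the finite-sample minimax risk that is uniform over observation mechanisms. Finally, we show that the best rate available with a Dirichlet prior is $K/\sqrt n$, and that the Jeffreys prior attains it.

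## 1 Introduction

In this paper we determine what loss calibration does when the data do not identify the parameter. Let $G(a,\theta)$ be the loss of a decision $a\in\mathcal A\subset\mathbb R^s$ under a parameter $\theta\in\Theta$. The Bayes decision minimizes the posterior mean of $G(a,\cdot)$. NVB replaces the posterior by its best approximation in a tractable family $\mathcal Q$. LCVB, which goes back to Lacoste-Julien et al. [14], lets the loss influence the approximation. In the form studied by Jaiswal, Honnappa and Rao [11], it solves

$$
\min_{a\in\mathcal A}\ \max_{q\in\mathcal Q}\ \Big\{\mathbb E_q\log G(a,\theta)-\mathrm{KL}(q\,\|\,\text{posterior})\Big\}. \tag{1}
$$

The authors of [11] expected (1) to outperform NVB, and proved that both rules are consistent. They observed that the loss enters (1) as a change of prior, so that its effect fades as the posterior concentrates. Their finite-sample bounds in [12] also cover both rules, under conditions that let the data determine the loss. The variational Bernstein–von Mises theorem [19] and the expansion of the evidence lower bound (ELBO) in [21] concern identified models as well. To our knowledge, no first-order advantage of LCVB over NVB has been proved.

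Many decision problems are not identified. Demand is censored by inventory, outcomes are missing not at random, and only one of two potential outcomes is observed. The data then determine only an *identified set* of parameters, within which the prior never loses its influence [17]. A standard response is to minimize the worst-case loss over this set [16, 8, 5], or to reason over all completions of the data [7]. Such rules are robust by construction. We show that (1), which was derived as an approximation to a posterior average, is itself a rule of this kind. The cause is the usual mean-field factorization between the parameter and the missing data, which turns the average into a maximum.

Proposition 3.1 makes this precise. For categorical and Gaussian complete data, every observation mechanism and every data set, the normalized LCVB criterion is within $2\sqrt{d/n}$ of

$$
\sup_\theta\ G(a,\theta)\,\frac{L(\theta)}{\sup L},
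$$

where $L$ is the observed-data likelihood and $d$ is the dimension. This expression is the likelihood-weighted minimax criterion that Cattaneo [3, 4] proposed as an alternative to Bayesian decision theory.

We then turn to decisions.

- Proposition 4.1 shows that no rule which performs inference before seeing the loss can be minimax for all losses, unless the model is identified.
- Proposition 4.2 shows that LCVB is minimax, at the optimal rate.
- Proposition 4.3 compares LCVB with the exact finite-sample minimax risk, uniformly over mechanisms, including weakly identified ones.
- Proposition 4.4 determines the price of using a conjugate prior.

As in [11], the results concern global optima of the variational problem. They use the factorization between parameter and missing data, and do not cover factorizations among the coordinates of $\theta$.

Section 2 defines the two methods for incomplete data. Section 3 analyzes the LCVB criterion and Section 4 the decisions. Section 5 works out a censored newsvendor problem. Proofs are in the appendix.

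## 2 Decision-theoretic Variational Bayes with Incomplete Data

The complete data $Z=(\xi_1,\dots,\xi_n)$ are i.i.d. from $P_\theta$, with joint density $p(z|\theta)$. We write $\|\theta-\theta'\|$ for the total variation distance between $P_\theta$ and $P_{\theta'}$, and $\mathrm{KL}(\theta\|\theta')$ for their Kullback–Leibler divergence.

The observed data $x$ enter through a measure $\nu$ on the values of $Z$. If $x$ has conditional density $W(x|z)$, then $\nu(dz)=W(x|z)\,dz$. If some coordinates are unobserved, $\nu$ is the reference measure on those coordinates. The likelihood and the relative likelihood are

$$
L(\theta)=\int p(z|\theta)\,\nu(dz),\qquad \bar L=L/\sup L,
$$

and we assume $0<\sup L<\infty$. When $L(\theta)>0$, the conditional law of $Z$ is $r_\theta=p(\cdot|\theta)\nu/L(\theta)$.

### 2.1 The NVB algorithm

The mean-field family consists of the products $q(d\theta)\,r(dz)$ with $q$ arbitrary and $r\in\mathcal Q_Z$. Here $\mathcal Q_Z$ is any family that contains every $r_\theta$ and whose members have finite second moments and satisfy $\mathbb E_r|\log(dr/d\nu)|<\infty$. For independent observations it may be fully factorized. Following Neal and Hinton [18], set

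$$
F(r,\theta)=\mathbb E_r\Big[\log p(Z|\theta)-\log\frac{dr}{d\nu}\Big]=\log L(\theta)-\mathrm{KL}(r\|r_\theta). \tag{2}
$$

For a prior $\pi$ and a bounded function $g\ge0$ on $\Theta$, define

$$
\mathcal F(g;q,r)=-\mathrm{KL}\big(q\,\big\|\,g\,e^{F(r,\cdot)}\pi\big),
$$

where the second argument is an unnormalized measure. Then $\mathcal F(1;q,r)$ is the ELBO. NVB maximizes it and then minimizes $\mathbb E_qG(a,\theta)$ over $a$.

### 2.2 The LCVB algorithm

When the posterior of $(\theta,Z)$ is proper, $\mathcal F(G(a,\cdot);q,r)$ is the objective in (1) up to an additive constant. The Gibbs variational principle gives

$$
\Lambda(g):=\sup_{q,r}e^{\mathcal F(g;q,r)}=\sup_{r\in\mathcal Q_Z}\int g\,e^{F(r,\cdot)}\,d\pi. \tag{3}
$$

The normalized criterion and the LCVB decision are

$$
H(g)=\frac{\Lambda(g)}{\Lambda(1)},\qquad a_{\rm LC}\in\arg\min_{a\in\mathcal A}H(G(a,\cdot)).
$$

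Thus $\log H(g)$ is the calibrated ELBO minus the ordinary ELBO. Without the mean-field restriction, $H(g)$ would be the posterior mean of $g$.

For $\gamma\ge1$, let $a_\gamma$ be the LCVB decision for the loss $G^\gamma$. This is an instance of the risk-sensitive method of [12], and $a_1=a_{\rm LC}$.

## 3 The LCVB Criterion Is a Worst-Case Loss

We begin with the loss.

**Assumption 3.1.** The set $\mathcal A$ is compact. The loss takes values in $[0,1]$, is continuous in $a$, and satisfies $|G(a,\theta)-G(a,\theta')|\le\|\theta-\theta'\|$.

Rescaling $G$ does not change $a_{\rm LC}$. The assumption therefore covers every risk $\mathbb E_\theta\ell(a,\xi)$ with $\ell\ge0$ bounded and continuous in $a$, as well as the associated regret. It also makes the criterion lower semicontinuous in $a$, so that $a_\gamma$ exists.

The next assumption restricts the complete-data model. It says nothing about identifiability from $x$.

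**Assumption 3.2.** For each $r\in\mathcal Q_Z$ there is $\theta_r\in\Theta$ such that $F(r,\theta_r)$ is finite and

$$
F(r,\theta)=F(r,\theta_r)-n\,\mathrm{KL}(\theta_r\|\theta)\quad\text{for all }\theta.
$$

This is the moment-matching identity of a full exponential family.

**Definition 3.1.** For $t\in\Theta$, let

$$
c(t)=\int e^{-n\mathrm{KL}(t\|\theta)}\pi(d\theta),\qquad
\pi_t(d\theta)=\frac{e^{-n\mathrm{KL}(t\|\theta)}\pi(d\theta)}{c(t)},\qquad
\rho_\gamma=\sup_t\big(\mathbb E_{\pi_t}\|\theta-t\|^\gamma\big)^{1/\gamma}.
$$

The prior is *balanced* if $c$ is a finite positive constant.

One may think of $\pi_t$ as the complete-data posterior when the maximum likelihood estimate is $t$. We use two models.

- **Categorical model.** Here $\Theta$ is the simplex on $K\ge2$ categories, $n\ge2$ and $d=K$. Let $Y_1,\dots,Y_K$ be i.i.d. positive variables with $\mathbb EY_k^s=(s/e)^s$ for $s\ge0$. Equivalently, $-\log Y_k$ has the Landau distribution [15, Proposition 7]. With $T=\sum_kY_k$, the *Landau prior* is
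$$
\pi(B)=\mathbb E\big[T^n\mathbf 1\{Y/T\in B\}\big]\big/\mathbb ET^n.
$$
- **Gaussian model.** Here $P_\theta=N(\mu,\Sigma)$ on $\mathbb R^p$ with both parameters unknown, $n\ge2p+4$ and $d=p(p+3)/2$. The prior is the Jeffreys measure $(\det\Sigma)^{-(p+2)/2}d\mu\,d\Sigma$. It is improper, but (3) is finite.

**Lemma 3.1.** *Both models satisfy Assumption 3.2, both priors are balanced, and $\rho_1\le\sqrt{d/n}$. In the categorical model, $\rho_\gamma\le\sqrt{(K+\gamma)/n}$ for all $\gamma\ge1$.*

We do not claim the existence of these priors as new. Balanced priors are dual measures in the sense of Letac [15], who expresses the dual of the multinomial through the Landau law. Barron, Roos and Watanabe [2] consider the same equation, at the attainable values of the maximum likelihood estimate, in universal coding.

Our first main result is the following.

**Proposition 3.1.** *Let Assumption 3.2 hold and let $\pi$ be balanced. For every $\nu$, every $\gamma\ge1$ and every 1-Lipschitz $g:\Theta\to[0,1]$,*

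$$
\Big|H(g^\gamma)^{1/\gamma}-\sup_\theta\bar L(\theta)^{1/\gamma}g(\theta)\Big|\le\rho_\gamma+\frac13\sqrt{\frac\gamma n}.
$$

*In particular, in the categorical and Gaussian models,*

$$
\sup_{a\in\mathcal A}\Big|H(G(a,\cdot))-\sup_\theta\bar L(\theta)G(a,\theta)\Big|\le2\sqrt{d/n}.
$$

The bound is deterministic. The likelihood may be flat, multimodal or singular, the mechanism may couple the observations, and the model may be misspecified.

The explanation is as follows. Once $r$ is fixed, the optimal $q$ is as concentrated as a complete-data posterior, so it cannot spread over the identified set. Calibration can only move it, and it moves to where the loss is largest. Balance ensures that the prior does not resist this movement.

## 4 Minimaxity of Decisions

We now specify how the data are generated. Assumption 3.1 remains in force.

**Assumption 4.1.** One of the following holds.

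1. The model is categorical, and each $X_i$ is drawn independently from column $\xi_i$ of a known $J\times K$ stochastic matrix $W$. We set $d'=J$.
2. The model is Gaussian, and $X_i=C\xi_i$ for a known matrix $C$ of full row rank $j$. We set $d'=j(j+3)/2$.

We call the mechanism a *coarsening* if $X_i$ is a function of $\xi_i$. We may then take $d'\le d$. Coarsenings include censoring and discrete potential-outcome models. They also include unknown missingness mechanisms for discrete data, since the missingness indicators can be made part of $\xi_i$.

In both cases, let $W\theta$ denote the law of $X_1$. The identified set, the worst-case loss and its minimum are

$$
S(\theta)=\{\theta':W\theta'=W\theta\},\qquad
\Gamma(a,\theta)=\sup_{\theta'\in S(\theta)}G(a,\theta'),\qquad
v(\theta)=\min_a\Gamma(a,\theta).
$$

The minimax risk with $m$ observations is $R_m^*=\inf_\delta\sup_\theta\mathbb E_\theta G(\delta,\theta)$, where the infimum is over all decision rules.

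We call the problem *convex* if $\mathcal A$ is convex and $G$ is convex in $a$. Randomization makes any problem with finitely many actions convex. In a convex problem, Jensen's inequality gives, for every rule $\delta$ and every sample size,

$$
\sup_{\theta'\in S(\theta)}\mathbb E_{\theta'}G(\delta,\theta')\ge\Gamma(\mathbb E_\theta\delta,\theta)\ge v(\theta). \tag{4}
$$

Thus $v(\theta)$ is the best possible guarantee, even with unlimited data.

### 4.1 Analysis of NVB and other two-stage rules

A *two-stage rule* first forms a distribution $Q$ on $\Theta$ without using the loss. It then minimizes $\mathbb E_QG(a,\theta)$. Examples are NVB with any variational family, exact Bayes with any prior, and every plug-in rule based on a point estimate of $\theta$.

**Proposition 4.1.** *In the categorical model, suppose that $S(\theta_0)$ has diameter $\Delta>0$. Fix any $n$ and any two-stage rule $\delta$.*

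1. *There are a loss on $\mathcal A=[0,1]$, affine in each argument, and a point $\theta\in S(\theta_0)$ such that $\mathbb E_\theta G(\delta,\theta)\ge v(\theta)+\Delta/6$.*
2. *For each integer $k\ge2$ there is a convex problem with $R_m^*\le\Delta/k^2$ for all $m$ and $\sup_\theta\mathbb E_\theta G(\delta,\theta)\ge\Delta/(4k)$.*

More accurate posterior computation therefore cannot make a two-stage rule minimax for all losses, even within a constant factor.

### 4.2 Analysis of the LC decision rule

Let $\kappa$ be the smallest constant such that

$$
\operatorname{dist}(\theta',S(\theta))\le\kappa\,\|W\theta'-W\theta\|\quad\text{for all }\theta,\theta',
$$

with distances in total variation. In the categorical model, $\kappa$ is finite by Hoffman's error bound for linear systems [10]. For a coarsening in either model, $\kappa\le1$. To see this, keep the conditional law of $\xi$ given $X$ under $\theta'$, and replace the law of $X$ by $W\theta$.

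**Proposition 4.2.** *Under Assumptions 3.1 and 4.1, with the priors of Section 3, put*

$$
e_n=2\sqrt{d/n}+2\kappa\sqrt{d'/n}.
$$

*Then for every $\theta_0$,*

$$
\mathbb E_{\theta_0}\sup_a\big|H(G(a,\cdot))-\Gamma(a,\theta_0)\big|\le e_n,
\qquad
\mathbb E_{\theta_0}\Gamma(a_{\rm LC},\theta_0)\le v(\theta_0)+2e_n.
$$

*In a convex problem,*

$$
\sup_\theta\mathbb E_\theta G(a_{\rm LC},\theta)\le R_n^*+2e_n.
$$

*For a coarsening, $2e_n\le8\sqrt{d/n}$.*

Together with Proposition 4.1, this is a first-order separation between LCVB and NVB. The prior is the same for all losses and mechanisms, and the method never constructs the identified set. Although (1) is derived as a lower bound on the logarithm of the posterior expected loss, its normalized value estimates the sharp *upper* bound on the true loss.

No procedure improves on the rate. Take $W$ to be the identity, $\mathcal A=\Theta$ and $G(a,\theta)=\|a-\theta\|$. Then $v=0$, while $R_n^*$ has order $\sqrt{K/n}$ for $K\le n$ [9].

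The proposition also applies to the utility form of calibration [14, 6, 13], which maximizes $H(1-G(a,\cdot))$. Replacing $G$ by $1-G$ gives the following.

**Corollary 4.1.** *Under the same assumptions,*

$$
\mathbb E_{\theta_0}\sup_a\Big|1-H(1-G(a,\cdot))-\inf_{\theta\in S(\theta_0)}G(a,\theta)\Big|\le e_n.
$$

The loss and utility forms agree under exact inference. Under mean-field inference, the first optimizes the worst case and the second optimizes the best case.

The constant $\kappa$ is large when identification is weak. The next result does not involve it. Let $\hat P$ be the empirical law of the $X_i$ and let $D(\theta)=\mathrm{KL}(\hat P\|W\theta)$.

**Proposition 4.3.** *Consider a convex problem in the categorical model, with the Landau prior and any $W$. Let $\gamma\ge1$, $0<\varepsilon<1$ and $m=\lfloor\varepsilon n/(2\gamma J)\rfloor$. For every data set and every $\theta$,*

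$$
G(a_\gamma,\theta)\le e^{nD(\theta)/\gamma}\left(\frac{R_m^*}{1-\varepsilon}+3\sqrt{\frac{K+\gamma}{n}}\right). \tag{5}
$$

*For $\gamma=J/\varepsilon$, so that $m=\lfloor\varepsilon^2n/(2J^2)\rfloor$,*

$$
\sup_\theta\mathbb E_\theta G(a_\gamma,\theta)\le\frac1{(1-\varepsilon)^2}\left(R_m^*+3\sqrt{\frac{K+J/\varepsilon}{n}}\right).
$$

For ordinary LCVB, the factor $e^{nD(\theta)}$ in (5) is bounded in probability uniformly in $n$, $W$ and $\theta$, because $\mathbb E_\theta\,nD(\theta)\le J-1$. It can be exponentially large in $J$. Calibrating with a power of the loss brings the factor close to one, at a polynomial cost in sample size. By Proposition 4.1(2), no two-stage rule satisfies a bound of the form $CR_m^*+o(1)$ uniformly over losses.

### 4.3 Analysis of conjugate priors

Dirichlet priors are the usual choice for categorical data, and their parameters are known to affect the variational free energy of latent-variable models [20]. Define the worst-case excess

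$$
\mathcal E_n(\pi)=\sup\big\{\mathbb E_{\theta_0}\Gamma(a_{\rm LC},\theta_0)-v(\theta_0)\big\},
$$

where the supremum is over coarsenings, parameters $\theta_0$ and losses satisfying Assumption 3.1. For the Landau prior, $\mathcal E_n\le8\sqrt{K/n}$.

**Proposition 4.4.**

1. *For the Jeffreys prior $\mathrm{Dir}(\tfrac12,\dots,\tfrac12)$, we have $\mathcal E_n\le4K/\sqrt n$.*
2. *There is an absolute constant $c_0>0$ with the following property. If $3\le K\le c_0^2n$, then every prior $\mathrm{Dir}(\alpha_1,\dots,\alpha_K)$, with parameters allowed to depend on $n$, satisfies*
$$
\mathcal E_n\ge c_0\min\{1,K/\sqrt n\}.
$$

Standard conjugate variational Bayes with the Jeffreys prior therefore becomes asymptotically minimax once it is calibrated, provided $K=o(\sqrt n)$. In the range $\sqrt n\lesssim K\ll n$, every Dirichlet prior fails and the Landau prior succeeds.

## 5 Example: The Censored Newsvendor

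We return to the newsvendor problem used in [11], now observing sales instead of demand. Demand takes values in $\{0,\dots,5\}$. One unit was stocked on each past day, so $X_i=\min(\xi_i,1)$. Suppose that $P(\xi\ge1)=0.6$ and that holding and shortage costs both equal one. An order $a\in[0,5]$ then costs $5G(a,\theta)=\mathbb E_\theta|a-\xi|$. Its worst-case cost is

$$
5\Gamma(a,\theta_0)=0.4a+0.6\max\{|a-1|,\,5-a\}=\max\{3-0.2a,\ a-0.6\}.
$$

We use the Jeffreys prior for all methods. The exact posterior is symmetric in the five censored categories, and so is the NVB posterior by Appendix F. Both predictive distributions converge to $(0.4,0.12,\dots,0.12)$, whose unique median is $1$. The LCVB limits follow from Proposition 4.4(1) and its proof.

| Method | Limiting order | Cost it reports | Worst-case cost |
|---|---|---|---|
| Exact Bayes | 1 | 1.6 | 2.8 |
| NVB | 1 | 1.6 | 2.8 |
| LCVB | 3 | 2.4 | 2.4 |

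Here NVB already reproduces the Bayes decision. Calibration moves the decision away from Bayes and to the minimax order.

## A Proof of Lemma 3.1

Throughout the appendix we use Pinsker's inequality, $\|t-\theta\|^2\le\mathrm{KL}(t\|\theta)/2$.

**Categorical model.** Let $\theta_r$ be the expected empirical distribution of $Z$ under $r$. Then $\mathbb E_r\log p(Z|\theta)=n\sum_k\theta_{r,k}\log\theta_k$, which gives Assumption 3.2.

Put $\lambda(s)=(s/e)^s$, with $\lambda(0)=1$. By monotonicity and concavity of the logarithm,

$$
s\le\frac{\lambda(s+1)}{\lambda(s)}=\exp\int_s^{s+1}\log u\,du\le s+\frac12. \tag{6}
$$

Let $0\le j<n$ be an integer and $m=n-j$. Expanding $T^j$ gives

$$
\int e^{-m\mathrm{KL}(t\|\theta)}\pi(d\theta)
=\frac{\mathbb E\big[T^j\prod_kY_k^{mt_k}\big]}{\mathbb ET^n\prod_kt_k^{mt_k}}
=\frac{\lambda(m)}{\mathbb ET^n}\sum_{|y|=j}\binom jy\prod_k\frac{\lambda(mt_k+y_k)}{\lambda(mt_k)}.
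$$

Taking $j=0$ gives $c(t)=\lambda(n)/\mathbb ET^n$, so the prior is balanced.

Now take $j=\lfloor n/2\rfloor$, and write $(s)_j$ for the rising factorial. By (6) and Vandermonde's identity, the sum above is at most

$$
\sum_{|y|=j}\binom jy\prod_k(mt_k+\tfrac12)_{y_k}=(m+K/2)_j.
$$

Also $\lambda(n)/\lambda(m)\ge(m)_j$ by (6). Since $j\le m$,

$$
\mathbb E_{\pi_t}e^{j\mathrm{KL}(t\|\theta)}\le\frac{(m+K/2)_j}{(m)_j}\le e^{K/2}.
$$

Hence $U=2j\|\theta-t\|^2$ satisfies $\mathbb E_{\pi_t}e^U\le e^{K/2}$. Let $\beta=\max\{1,\gamma/2\}$. The function $(\log x)^\beta$ is concave for $x\ge e^{\beta-1}$. Jensen's inequality applied to $e^{U+\beta-1}$ gives

$$
(\mathbb EU^\beta)^{1/\beta}\le K/2+\beta-1.
$$

As $j\ge n/4$, we obtain $\rho_\gamma^2\le(K+2\beta-2)/n$. This gives both stated bounds.

**Gaussian model.** Each $r_\theta$ has finite second moments, because $|z|^2p(z|\theta)$ is bounded by a multiple of $p(z|\theta')$ when $\theta'$ has twice the covariance, and $L(\theta')<\infty$. So $r_\theta$ meets the requirements on $\mathcal Q_Z$.

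Let $\theta_r$ have the mean and covariance of the average of the $n$ marginals of $r$. This covariance is nonsingular, since otherwise $F(r,\cdot)$ would be unbounded above, contradicting (2). The Gaussian log-density is quadratic, so Assumption 3.2 follows.

The affine group acts transitively on $\Theta$ and preserves $\pi$ and both distances. It therefore suffices to consider $t=(0,I)$. Then $c(t)<\infty$. Under $\pi_t$, the matrix $n\Sigma^{-1}$ is Wishart$(n,I)$ and $\mu|\Sigma\sim N(0,\Sigma/n)$. Bartlett's decomposition, Jensen's inequality and $\mathbb E[1/\chi_k^2]=1/(k-2)$ give

$$
\mathbb E_{\pi_t}\mathrm{KL}(t\|\theta)
=\frac p{2n}+\frac12\sum_{i=1}^p\mathbb E\log\frac n{\chi^2_{n-i+1}}
\le\frac p{2n}+\frac12\sum_{i=1}^p\frac{i+1}{n-i-1}\le\frac{2d}n.
$$

Thus $\rho_1\le\sqrt{d/n}$. ∎

## B Proof of Proposition 3.1

Put $\omega(r)=e^{F(r,\theta_r)}/\sup L$. By (2),

$$
\omega(r)\le\bar L(\theta_r)\le1. \tag{7}
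$$

Fix $\theta$ with $L(\theta)>0$, and let $t=\theta_{r_\theta}$. Since $F(r_\theta,\theta)=\log L(\theta)$, Assumption 3.2 gives

$$
\omega(r_\theta)=\bar L(\theta)\,e^{n\mathrm{KL}(t\|\theta)}. \tag{8}
$$

It follows that $\sup_r\omega(r)=1$. For any prior, (3) and Assumption 3.2 give

$$
\Lambda(g)=(\sup L)\ \sup_r\ \omega(r)\,c(\theta_r)\,\mathbb E_{\pi_{\theta_r}}g. \tag{9}
$$

Since $c$ is constant,

$$
H(g^\gamma)^{1/\gamma}=\sup_r\ \omega(r)^{1/\gamma}\big(\mathbb E_{\pi_{\theta_r}}g^\gamma\big)^{1/\gamma}.
$$

By Minkowski's inequality, the last factor is within $\rho_\gamma$ of $g(\theta_r)$. With (7), this gives

$$
H(g^\gamma)^{1/\gamma}\le\sup_\theta\bar L(\theta)^{1/\gamma}g(\theta)+\rho_\gamma.
$$

For the reverse bound, take $r=r_\theta$ and write $u=\mathrm{KL}(t\|\theta)$. By (7) and (8), we have $\omega(r_\theta)\ge\bar L(\theta)$ and $\bar L(\theta)\le e^{-nu}$. Therefore

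$$
\begin{aligned}
H(g^\gamma)^{1/\gamma}&\ge\bar L(\theta)^{1/\gamma}\big(g(\theta)-\sqrt{u/2}-\rho_\gamma\big)\\
&\ge\bar L(\theta)^{1/\gamma}g(\theta)-e^{-nu/\gamma}\sqrt{u/2}-\rho_\gamma.
\end{aligned}
$$

Finally,

$$
\sup_{u\ge0}e^{-nu/\gamma}\sqrt{u/2}=\sqrt{\frac\gamma{4en}}\le\frac13\sqrt{\frac\gamma n}. \tag{10}
$$

Taking the supremum over $\theta$ proves the first claim. The second follows from Lemma 3.1. ∎

## C Proof of Proposition 4.1

The law of $Q$ is the same under all parameters in $S(\theta_0)$. Choose $\theta^-,\theta^+\in S(\theta_0)$ and a set $B$ of categories such that $\theta^-(B)=l$ and $\theta^+(B)=l+\Delta$.

**Part 1.** Let $g(\theta)=\theta(B)$, $b_+=l+2\Delta/3$ and $b_-=1-l-\Delta/3$. Consider the two losses

$$
G_+=ag+(1-a)b_+,\qquad G_-=a(1-g)+(1-a)b_-.
$$

Their values satisfy $v\le b_\pm$, and $G_\pm(a,\theta^\pm)=b_\pm+a\Delta/3$.

The rule chooses $a=1$ for $G_+$ if $\mathbb E_Qg<l+2\Delta/3$. It chooses $a=1$ for $G_-$ if $\mathbb E_Qg>l+\Delta/3$. At least one of these events always occurs, so one of them has probability at least $1/2$. The corresponding loss has expected excess at least $\Delta/6$.

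**Part 2.** The set $S(\theta_0)$ is convex, so it contains collinear points $\theta^1,\dots,\theta^k$ with spacing $\Delta/k$. Put

$$
g_i(\theta)=\Big(\frac\Delta{2k}-\|\theta-\theta^i\|\Big)_+.
$$

At each $\theta$, at most one $g_i$ is positive. Hence some $i$ satisfies $\mathbb E_{\theta_0}\mathbb E_Qg_i\le\Delta/(2k^2)$.

Take $G=ag_i+(1-a)\Delta/k^2$. The action $a=0$ shows that $R_m^*\le\Delta/k^2$. By Markov's inequality, the rule chooses $a=1$ with probability at least $1/2$. Its risk at $\theta^i$ is therefore at least $\Delta/(4k)$. ∎

## D Proof of Proposition 4.2

In the Gaussian case, let $\hat P$ be the Gaussian with the empirical mean and covariance of the $X_i$. In both cases set $D(\theta)=\mathrm{KL}(\hat P\|W\theta)$, and let $\hat\theta$ minimize $D$. Then

$$
\bar L(\theta)=e^{-nu(\theta)},\qquad u(\theta)=D(\theta)-D(\hat\theta).
$$

Write $D_0=D(\theta_0)$. Since $D(\hat\theta)\le D_0$, Pinsker's inequality gives

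$$
\|W\theta-W\theta_0\|\le\sqrt{D(\theta)/2}+\sqrt{D_0/2}\le\sqrt{u(\theta)/2}+\sqrt{2D_0}.
$$

By the definition of $\kappa$,

$$
|\Gamma(a,\theta)-\Gamma(a,\theta_0)|\le\kappa\|W\theta-W\theta_0\|. \tag{11}
$$

The likelihood is constant on identified sets, so $\sup_\theta\bar L(\theta)G(a,\theta)=\sup_\theta\bar L(\theta)\Gamma(a,\theta)$. We bound this from above using (10), and from below by taking $\theta=\hat\theta$. The result is

$$
\Big|\sup_\theta\bar L(\theta)G(a,\theta)-\Gamma(a,\theta_0)\Big|\le\kappa\Big(\sqrt{2D_0}+\frac1{3\sqrt n}\Big). \tag{12}
$$

In the categorical case, bounding KL by the $\chi^2$ divergence gives $\mathbb ED_0\le(J-1)/n$. In the Gaussian case, $d'\ge2$ and Bartlett's decomposition gives

$$
\mathbb ED_0=\frac12\sum_{i=1}^j\mathbb E\log\frac n{\chi^2_{n-i}}\le\frac1n\sum_{i=1}^j(i+2)\le\frac{3d'}{2n}.
$$

In either case, the right side of (12) has mean at most $2\kappa\sqrt{d'/n}$. Proposition 3.1 now gives the first claim.

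A minimizer of a uniform approximation to $\Gamma(\cdot,\theta_0)$ has excess at most twice the approximation error. This gives the second claim. The third follows from $G\le\Gamma$ and from (4), which shows that $\sup_\theta v(\theta)\le R_n^*$. ∎

## E Proof of Proposition 4.3

The following lemma converts any decision rule into a single action with small likelihood-weighted loss.

**Lemma E.1.** *Let $\delta$ be a rule based on $m=\lfloor\varepsilon n/(2\gamma J)\rfloor$ observations, with maximum risk $R$. For every data set of size $n$ there is $\bar a\in\mathcal A$ such that*

$$
e^{-nD(\theta)/\gamma}G(\bar a,\theta)\le\frac R{1-\varepsilon}\quad\text{for all }\theta.
$$

*Proof.* By convexity we may assume that $\delta$ is not randomized. For $u\in[0,\infty)^J$ and a probability vector $P$, write $P^u=\prod_jP_j^{u_j}$, $|u|=\sum_ju_j$ and

$$
M(u)=\max_PP^u=\frac{\prod_j\lambda(u_j)}{\lambda(|u|)}.
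$$

Let $\mathbf e_j$ be the $j$th unit vector. For $|u|\ge1$, (6) gives

$$
\sum_{j:\,u_j\ge1}\frac{M(u)}{M(u-\mathbf e_j)}\ge\frac{\sum_j(u_j-1)_+}{|u|}\ge1-\frac J{|u|}. \tag{13}
$$

Now set $s=n/\gamma$ and $u=s\hat P$. For a sequence $y\in\{1,\dots,J\}^m$ with count vector $N(y)$, define

$$
\mu_y=\frac{M(u)}{M(u-N(y))}\quad\text{if }N(y)\le u\text{ coordinatewise},
$$

and $\mu_y=0$ otherwise.

If $m\ge1$, then $s-i\ge s/2>J$ for all $i<m$. Applying (13) once for each symbol of $y$ gives

$$
\sum_y\mu_y\ge\prod_{i=0}^{m-1}\Big(1-\frac J{s-i}\Big)\ge1-\frac{2mJ}s\ge1-\varepsilon.
$$

If $m=0$, the sum equals one.

Let $\bar a=\sum_y\mu_y\delta(y)/\sum_y\mu_y$. Fix $\theta$ and put $P=W\theta$. We have $e^{-nD(\theta)/\gamma}=P^u/M(u)$. Whenever $N(y)\le u$, we also have $P^u\le P^{N(y)}M(u-N(y))$. Hence $\mu_ye^{-nD(\theta)/\gamma}\le P^{N(y)}$ for all $y$. By convexity,

$$
(1-\varepsilon)\,e^{-nD(\theta)/\gamma}G(\bar a,\theta)\le\sum_yP^{N(y)}G(\delta(y),\theta)\le R.\qquad∎
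$$

*Proof of Proposition 4.3.* By Proposition 3.1, Lemma 3.1 and the optimality of $a_\gamma$,

$$
\sup_\theta\bar L(\theta)^{1/\gamma}G(a_\gamma,\theta)\le\sup_\theta\bar L(\theta)^{1/\gamma}G(\bar a,\theta)+3\sqrt{\frac{K+\gamma}n}.
$$

Multiply by $e^{-nD(\hat\theta)/\gamma}\le1$, apply Lemma E.1, and let $R\downarrow R_m^*$. This proves (5).

Agrawal [1] proves that the empirical law of $n$ draws from a distribution $P$ on $J$ points satisfies

$$
\mathbb Ee^{\tau n\mathrm{KL}(\hat P\|P)}\le(1-\tau)^{-(J-1)}\qquad(0\le\tau<1).
$$

For $\tau=1/\gamma=\varepsilon/J$, the right side is at most $(1-\varepsilon)^{-1}$. Taking expectations in (5) completes the proof. ∎

## F Proof of Proposition 4.4

Consider a coarsening, and let $\hat S=\{t:Wt=\hat P\}$. Every $r$ is supported on completions of the data, so $\theta_r\in\hat S$. Conversely, each $t\in\hat S$ satisfies $\theta_{r_t}=t$ and $\omega(r_t)=1$. By (9),

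$$
H(g)=\max_{t\in\hat S}w(t)\,\mathbb E_{\pi_t}g,\qquad w(t)=\frac{c(t)}{\max_{\hat S}c}. \tag{14}
$$

In this appendix, $\Gamma$ with one argument is the gamma function and $\psi$ is the digamma function. For a Dirichlet prior, $\pi_t=\mathrm{Dir}(nt+\alpha)$ and

$$
\log c(t)=\text{const}+\sum_kf_k(nt_k),\qquad f_k(y)=\log\Gamma(y+\alpha_k)-y\log y+y.
$$

We refer to the numbers $nt_k$ as counts. The series for $\psi'$ gives

$$
h(y):=\frac1y-\psi'(y+\tfrac12)=\sum_{i\ge0}\frac1{4(y+i)(y+i+1)(y+i+\frac12)^2},
$$

and therefore

$$
\frac1{12(y+1)^3}\le h(y)\le\frac1{4y^3}. \tag{15}
$$

### Part 1

All the $f_k$ equal one function $f$, with $f''=-h$ and $f'(\infty)=0$. Thus $0\le f'(y)\le1/(8y^2)$, and $f(y')-f(y)\le1/(8y)$ for all $y'$.

The inequalities $\psi(y+\frac12)\ge\log y$ and $\psi(y)\le\log y$ give

$$
\mathbb E_{\pi_t}\mathrm{KL}(t\|\theta)=\sum_kt_k\big[\log t_k-\psi(nt_k+\tfrac12)+\psi(n+\tfrac K2)\big]\le\frac K{2n}.
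$$

Hence $\rho_1\le\frac12\sqrt{K/n}$.

The coarsening partitions the categories into cells. By strict concavity, the maximizer $t^\circ$ of $c$ on $\hat S$ is uniform within each cell. In particular, the NVB posterior is $\pi_{t^\circ}$.

Suppose that cell $j$ has $K_j$ categories and $n_j$ observations. Given $t\in\hat S$, define $t'\in\hat S$ on this cell by

$$
t'=(1-s_j)t+s_jt^\circ,\qquad s_j=\min\{1,K_j\sqrt n/n_j\}.
$$

Then $\|t-t'\|\le\sum_js_jn_j/n\le K/\sqrt n$. In each cell, either $t'=t^\circ$ or every count $nt_k'$ is at least $\sqrt n$. Consequently $1-w(t')\le-\log w(t')\le K/(8\sqrt n)$.

For 1-Lipschitz $g$ with values in $[0,1]$, (14) now gives

$$
\Big|H(g)-\max_{\hat S}g\Big|\le\frac{9K}{8\sqrt n}+\frac12\sqrt{\frac Kn}.
$$

Combine this with (11), $\kappa\le1$ and $\mathbb E\|\hat P-W\theta_0\|\le\frac12\sqrt{K/n}$. We obtain

$$
\mathbb E_{\theta_0}\sup_a|H(G(a,\cdot))-\Gamma(a,\theta_0)|\le2K/\sqrt n.
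$$

The excess is at most twice this.

### Part 2

Set

$$
c_0=10^{-8},\qquad\eta=c_0\min\{1,K/\sqrt n\},\qquad b=\frac{24\eta n}K,\qquad\delta_*=\frac1{40000\,b}.
$$

The assumption $3\le K\le c_0^2n$ implies $b\ge1$. Suppose that $\mathcal E_n\le\eta$. We use the coarsening with a single cell, for which $\hat S=\Theta$.

**Step 1: near-maximizers of $c$ are dense.** Fix $\theta^*$ and let $g(\theta)=1-\|\theta-\theta^*\|$. Then $H(g)\ge1-\eta$. Otherwise, offer two actions, one with loss $g$ and one with a constant loss in $(H(g),1-\eta)$. LCVB would choose the first, whose worst-case loss is $1$, and its excess would be greater than $\eta$.

By (14), some $t$ therefore satisfies $w(t)\ge1-\eta$ and $\mathbb E_{\pi_t}\|\theta-\theta^*\|\le\eta$. Put $\alpha_+=\sum_k\alpha_k$ and $\sigma=\alpha_+/(n+\alpha_+)$. The mean of $\pi_t$ is $(1-\sigma)t+\sigma\alpha/\alpha_+$, and it lies within $\eta$ of $\theta^*$. Applying this to a vertex $\theta^*=\mathbf e_k$ with $\alpha_k\le\alpha_+/2$ gives $\sigma\le2\eta$. Hence, for every $\theta^*$, there is $t$ with

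$$
\|t-\theta^*\|\le3\eta,\qquad\log c(t)\ge\max\log c-2\eta. \tag{16}
$$

**Step 2: an improving perturbation.** We choose $\theta^*$ so that $\log c(t)$ can be increased by at least $K\delta_*/1024$. There is a set $I$ of $k\ge\max\{2,K/2\}$ indices for which one of the following cases holds.

*Case A: $\alpha_i\le\frac12-\delta_*$ for all $i\in I$.* Write $\delta_i=\frac12-\alpha_i$. For $y\ge4/\delta_*$, (15) gives

$$
f_i''(y)=\frac1{y-\delta_i}-\frac1y-h(y-\delta_i)\ge\frac{\delta_*}{y^2}-\frac2{y^3}\ge\frac{\delta_*}{2y^2}.
$$

Take $\theta^*$ uniform on $I$. By (16), all but at most $12\eta k\le k/8$ of the counts in $I$ lie in $[n/(2k),3n/(2k)]$. Form at least $k/4$ disjoint pairs from these counts.

Within each pair, transfer $n/(4k)$ from one count to the other. The counts remain in $[n/(4k),2n/k]$, and $n/(4k)\ge4/\delta_*$ by the choice of $c_0$. Averaged over the two directions of transfer, the increase in $\log c$ is at least

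$$
\Big(\frac n{4k}\Big)^2\frac{\delta_*}{2(2n/k)^2}=\frac{\delta_*}{128}.
$$

Choosing the better direction in each pair gives a total increase of at least $K\delta_*/1024$.

*Case B: $\alpha_i>\frac12-\delta_*$ for all $i\in I$.* Relabel so that index $1$ has the smallest $\alpha_i$ in $I$, and take $\theta^*=\mathbf e_1$. The other $k-1\ge K/4$ counts in $I$ sum to at most $3\eta n$. At least $K/8$ of them are therefore at most $b$.

Continuously transfer an amount $b$ from the first count to each of these. During the transfer, the receiving count $y$ is at most $2b$, and the first count satisfies $y'\ge(1-27\eta)n\ge6b$.

Since $|\psi''(u+\frac14)|=2\sum_{i\ge0}(u+\frac14+i)^{-3}\le192/(u+1)^2$, (15) gives

$$
-f_1''(u)\ge\frac1{12(u+1)^3}-\frac{192\,\delta_*}{(u+1)^2}.
$$

Also $f_i'\ge f_1'$ for $i\in I$, because $\psi$ is increasing. Integrating from $y$ to $y'$, the rate of increase of $\log c$ is

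$$
f_i'(y)-f_1'(y')\ge\frac1{32(y+1)^2}-\frac{192\,\delta_*}{y+1}\ge\frac1{64(y+1)^2}\ge\frac1{576\,b^2}.
$$

The total increase is at least $K/(4608\,b)\ge K\delta_*/1024$.

**Step 3: conclusion.** In both cases, (16) forces $2\eta\ge K\delta_*/1024$. Substituting the definitions of $\delta_*$ and $b$ gives $\eta^2\ge K^2/(2\cdot10^9\,n)$. This contradicts $\eta\le10^{-8}K/\sqrt n$. ∎
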